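\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cL{\mathcal L}
\def\eps{\varepsilon}\def\Pm{P^{min}}\def\h{\mathsf h}

\title{Binding pension guarantees and dynamic utilities with linear volatility: proportional investment or perfect foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the explicit time-consistent pension policies of Hillairet, Kaaka\"i and Mrad, the minimum guarantee never binds. We determine how far their construction extends when it does. We consider a separable pensioners' utility, continuous nondegenerate coefficients, and regular dynamic utilities of arbitrary shape with linear volatility, a class containing their power utilities and the time-monotone criteria. Under a modulus of continuity condition on the drift of the guarantee threshold, either the portfolio is proportional to the cushion, or the future guaranteed amounts, in suitable units of money and time, are known in advance. The modulus is that of the law of the iterated logarithm, and an example shows that its constant is sharp. With unhedgeable longevity risk only the proportional alternative remains. We describe these criteria by a formula and construct them up to an explicit lifetime.
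\end{abstract}

\section*{Introduction}

A minimum pension matters in the states where it is actually paid. Hillairet, Kaaka\"i and Mrad \cite{HKM} study a pay-as-you-go scheme with a buffer fund, a debt limit and such a minimum. The social planner's criterion is a dynamic (forward) utility, and her optimal pension is the larger of an unconstrained pension and the guaranteed one. In their explicit solutions, however, pensioners have infinite marginal utility at the minimum, so that the guarantee never binds. These solutions have two attractive features: the volatility of the utility is a free input, and the criterion is computed from the observed demography without any forecast.

We ask what remains when the marginal utility at the minimum is finite. The planner's utility $U$ may have any shape, subject to smoothness and a mild growth condition. Its volatility is assumed \emph{linear}, that is $\delta_tU-\kappa_tzU_z$ up to a term independent of the wealth $z$, with continuous $\delta$ and $\kappa$. This is the ``market view and benchmark'' class of Musiela and Zariphopoulou \cite{MZ09,MZspde}. It contains the time-monotone criteria and the volatilities used in \cite[Section 4]{HKM}. The pensioners' utility is a random multiple of a fixed function (Assumption \ref{A}). There are two contributions.

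Firstly, we prove an obstruction. Consider a time interval on which the optimal portfolio differs from the proportional one, $\kappa_tz$. On this interval the guaranteed amount, measured in benchmark units and in a market clock, must be known from the start (Theorem \ref{ThF}). Conversely, such foresight suffices for existence. The obstruction uses a modulus of continuity for the integrated drift of the guarantee threshold, which holds whenever the drift is locally square integrable. In the market clock the critical modulus is $\sqrt{2h\log\log(1/h)}$. The theorem holds below it and fails at it (Theorem \ref{ThS}).

Secondly, we classify the criteria that survive when, in addition, the number of pensioners carries unhedgeable noise, however small. They all invest proportionally to the cushion and are given by one formula (Theorem \ref{ThC}). In particular, with a nonzero risk premium no time-monotone criterion exists, even on a short random interval. For power utilities the formula extends the policy of \cite{HKM} to a binding guarantee, with the same investment proportion and the same lifetime.

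Without consumption, time-monotone criteria are described by positive solutions of the backward heat equation \cite{BRT,MZ10}. Non-volatile criteria with consumption are studied by Berrier and Tehranchi \cite{BT} and K\"allblad \cite{Ka}. These are the closest earlier works, and our reduction to a linear equation follows them and \cite{MZ09}. Our question is for which \emph{prescribed random} consumption utilities that equation can be solved. The formula in Theorem \ref{ThC} is an instance of the flow construction of \cite{EM,EHM}. What is new is that it exhausts the class, and that it is smooth enough despite the kink in the pension. For benefit floors in the backward approach, see the recent paper \cite{RWWY}.

Technically, the kink acts as a moving point source in the heat equation, and the current utility as a final observation of the temperature. Zhao \cite{Zh} recovers the orbit of a source of given intensity from final data. Here the intensity and the initial temperature are unknown as well, and the orbit is merely continuous. We show that two orbits compatible with one observation cannot meet again after separating, and we find the minimal speed of separation. The tools are backward uniqueness in a half-space \cite{ESS} and a version with remainder of Caffarelli's monotonicity formula \cite{Ca,CK}. The critical example uses a mixture in the manner of Robbins and Siegmund \cite{RS}. Related shrinking supports occur in flame extinction \cite{GHV}.

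Section \ref{S1} presents the model and Section \ref{S2} the decision criterion. The results are stated and proved in Section \ref{S3}. Section \ref{S4} treats power utilities.

\section{The model}\label{S1}

We work on the canonical space of an $n$-dimensional Brownian motion $W$, with its augmented filtration $(\cF_t)$.

\subsection{Buffer fund}

The market has short rate $r$. Portfolio volatilities lie in a subspace $\cR_t\subset\R^n$, which contains the risk premium $\eta_t$. The projections of a process $X$ on $\cR$ and $\cR^\perp$ are written $X^\cR$ and $X^\perp$. Total pensions are paid at the rate $\rho_t\Pm_t$ with $\rho_t\ge1$.

As in \cite[Theorem 3.3 and Remark 3.4]{HKM}, the sustainability bound is a fund that receives the contributions and pays $\Pm$. The \emph{cushion} $G$ is the excess of the buffer fund over this bound. With $\pi_t\in\cR_t$ the excess portfolio and $c_t=(\rho_t-1)\Pm_t$,
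\[
dG_t=(r_tG_t-c_t)\,dt+\pi_t\cdot(dW_t+\eta_tdt).
\]
A strategy is admissible if these integrals exist, $c\ge0$ and $G\ge0$. For $\nu\in\cR^\perp$, the pricing kernel $Y^\nu$ solves $dY^\nu=Y^\nu(-r\,dt+(\nu-\eta)\cdot dW)$, $Y^\nu_0=1$.

\subsection{Pensioners' utility and guarantee threshold}

The following assumption is in force throughout.

\begin{Assumption}\label{A}
{\rm(i)} The processes $r$, $\eta$, $\Pm>0$ and the projection on $\cR$ are adapted and continuous.

{\rm(ii)} The pensioners' utility is $V(t,\rho)=\Lambda_tv(\rho)$, where $\Lambda>0$, $v$ is $C^3$ on the closed half-line $[1,\infty[$, $v'>0>v''$ and $v'(\infty)=0$. The function
\[
\varphi(x)=(v')^{-1}\big(v'(1)e^x\big)-1\quad(x\le0),\qquad\varphi(x)=0\quad(x>0)
\]
satisfies $|\varphi'(x)|+|\varphi''(x)|\le Ce^{-x/\theta}$ for $x<0$, with some $\theta\in\,]0,1[$.

{\rm(iii)} The threshold $q_t=\Lambda_tv'(1)/\Pm_t$ is an It\^o process, $dq=q(\mu^qdt+\sigma^q\cdot dW)$, with $\sigma^q$ continuous. The process $\bar\lambda=\eta+(\sigma^q)^\cR$ never vanishes.
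\end{Assumption}

The essential point is that $v'(1)<\infty$. This is the case $\underline\rho<1$ of \cite[Definition 2.5]{HKM}. We normalise $v(1)=0$, which amounts to adding $\int_0^tV(s,1)ds$ to the planner's utility. Put $C_\varphi=\sup_{x<0}\theta e^{x/\theta}|\varphi'(x)|$, so that $0\le\varphi(x)\le C_\varphi e^{-x/\theta}$.

Let $H_t(y)=\max_{c\ge0}\{V(t,1+c/\Pm_t)-yc\}$. The maximiser and the maximum are
\begin{equation}\label{c}
c_t(y)=\Pm_t\,\varphi\big(\log(y/q_t)\big),\qquad H_t(y)=\int_y^\infty c_t(y')\,dy'.
\end{equation}
Thus the guarantee binds exactly when the marginal utility $y$ of the fund is at least $q_t$.

\subsection{Demographic risk}

The next two assumptions are used only where stated.

\begin{Assumption}[Modulus]\label{M}
Almost surely, for every $t\ge0$,
\begin{equation}\label{mod}
\limsup_{h\downarrow0}\frac{\big|\int_t^{t+h}\mu^q_sds\big|}{\sqrt{2h\log\log(1/h)}}<\|\bar\lambda_t\|.
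\end{equation}
\end{Assumption}

By the Cauchy--Schwarz inequality, this holds if $\mu^q$ is locally square integrable.

\begin{Assumption}[Unhedgeable longevity risk]\label{L}
We have $\Pm=N^rp^{min}$, where the number of pensioners $N^r>0$ is adapted, continuous and of finite variation. For some $m<n$, $\cR_t\subset\R^m\times\{0\}$, and $r,\eta,\bar\lambda,p^{min}$ are measurable with respect to the completed $\sigma$-field $\mathcal G$ generated by $W^1,\dots,W^m$. For all $t_0<t_1$, the law of the path $(N^r_t)_{t_0\le t\le t_1}$ given $\cF_{t_0}\vee\mathcal G$ has a.s.\ no atom.
\end{Assumption}

For instance, let $dN^r_t=(e_t-d_tN^r_t)dt$, with a deterministic continuous inflow $e\ge0$ and mortality $d_t=d_0\exp(\eps W^n_t)$, where $d_0,\eps>0$. The path of $N^r$ on $[t_0,t_1]$ determines $W^n_{t_1}-W^n_{t_0}$, so its conditional law has no atom.

\section{The planner's decision criterion}\label{S2}

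\subsection{Consistency and linear volatility}

We write the planner's utility as a function of the cushion, so our $U$ is the shifted utility $\bar U$ of \cite{HKM}. For $dU=\beta\,dt+\gamma\cdot dW$, their consistency equation reads
\begin{equation}\label{HJB}
\beta=-rzU_z+\frac{\|\gamma_z^\cR+U_z\eta\|^2}{2U_{zz}}-H_t(U_z).
\end{equation}
The associated feedback strategy is $\pi^*=-(\gamma^\cR_z+U_z\eta)/U_{zz}$ and $c^*=c_t(U_z)$.

\begin{Definition}\label{Def}
Let $\tau>0$ be a stopping time. A \emph{regular solution with linear volatility} on $[0,\tau[$ is an It\^o field $U(t,z)$, $t<\tau$, $z>0$, which satisfies \eqref{HJB} and the following conditions.

{\rm(i)} $U,U_z,U_{zz},U_{zzz}$ are jointly continuous, $U_z>0>U_{zz}$, $U_z(t,0+)=\infty$ and $U_z(t,\infty)=0$.

{\rm(ii)} The initial utility $u=U(0,\cdot)$ satisfies $u'(z)=O(z^{-\eps})$ as $z\to\infty$, for some $\eps>0$.

{\rm(iii)} $\gamma(t,z)=\delta_tU(t,z)-\kappa_tzU_z(t,z)+\gamma^0_t$, with $\delta$ and $\kappa\in\cR$ adapted and continuous.

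A nonnegative solution is \emph{locally consistent} if, for every $G_0>0$, the process $U(t,G_t)+\int_0^tV(s,\rho_s)ds$ is a local supermartingale on $[0,\tau[$ for every admissible strategy, and the feedback strategy is admissible and makes it a local martingale.
\end{Definition}

We say ``solution'' for short. We do not impose the bounds on $(\beta,\gamma)$ of \cite[Assumption 2.8]{HKM}. For the solutions that we construct, optimality is checked directly. Under (iii),
\begin{equation}\label{pi}
\pi^*_t(z)=\kappa_tz-\lambda_t\frac{U_z(t,z)}{U_{zz}(t,z)},\qquad\text{where }\lambda=\eta+\delta^\cR-\kappa.
\end{equation}
The first term is the proportional benchmark. The second is the position driven by the planner's risk tolerance.

\subsection{A linear equation}

Given $(\delta,\kappa)$, let $dS=S(r\,dt+\kappa\cdot(dW+\eta\,dt))$ and $dM=M\delta\cdot dW$, with $S_0=M_0=1$. Set
\[
a=\|\lambda\|^2,\quad A_t=\int_0^ta_sds,\quad Y=\frac{Me^{A/2}}S,\quad k=\log\frac qY,\quad b=\frac{\Pm}S.
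\]
We relate $U$ to a field $g$ by
\begin{equation}\label{g}
U_z\big(t,S_tg(t,x)\big)=Y_te^x,\qquad x\in\R.
\end{equation}

\begin{Lemma}\label{Lin}
{\rm(i)} If $U$ is a solution, then a.s.\ $g$ is $C^{1,2}$, $0<g(t,x)\le C(1+e^{-x/\eps})$, and
\begin{equation}\label{lin}
\partial_tg+\frac{a_t}2g_{xx}+b_t\,\varphi(x-k_t)=0.
\end{equation}

{\rm(ii)} Conversely, let $g$ be an adapted $C^{1,2}$ solution of \eqref{lin} on $[0,\tau[$. Suppose that a.s.\ $e^{x/\theta}g$ and $-e^{x/\theta}g_x$ lie between positive constants on $[0,T]\times\R$ for each $T<\tau$. Then \eqref{g} and $U(t,0)=0$ define a locally consistent solution with volatility $\delta U-\kappa zU_z$.
\end{Lemma}

\begin{proof}
(i) Put $\hat U(t,z)=U(t,S_tz)$. Since $\gamma_z^\cR+U_z\eta=\lambda U_z-\kappa zU_{zz}$, the It\^o--Ventzel formula turns \eqref{HJB} into
\begin{equation}\label{hat}
d\hat U=\Big(\frac a2\frac{\hat U_z^2}{\hat U_{zz}}-H_t(\hat U_z/S)\Big)dt+(\delta\hat U+\gamma^0)\cdot dW.
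\end{equation}
Hence $(\hat U(t,z)-\hat U(t,1))/M_t$ is a Lebesgue integral in $t$, which we may differentiate in $z$. For $j=\log(\hat U_z/M)-A/2$ this gives, by \eqref{c},
\[
\partial_tj=-\frac a2\frac{j_{zz}}{j_z^2}+b\,\varphi(j-k)\,j_z.
\]
As $g(t,\cdot)$ is the inverse of $j(t,\cdot)$, \eqref{lin} follows.

Fix a path and take an auxiliary real Brownian motion $\tilde W$. By \eqref{lin}, $g(t,x+\tilde W_{A_t})$ is a positive supermartingale. Since $g$ decreases in $x$, we get $g(t,x)\le2g(0,x)$. Definition \ref{Def}(ii) bounds $g(0,x)=(u')^{-1}(e^x)$.

(ii) The field $U$ satisfies Definition \ref{Def}(i) and (ii), and
\[
\frac{\hat U(t,z)}{M_t}=\min_x\ e^{A_t/2}\Big(ze^x+\int_x^\infty g(t,x')e^{x'}dx'\Big),
\]
the minimum being attained where $g(t,x)=z$. Use the envelope theorem and \eqref{lin}, and integrate by parts twice. The terms at infinity vanish because $\theta<1$. We obtain
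\[
\partial_t(\hat U/M)=e^{A/2}\Big(\frac a2e^xg_x-b\int_x^\infty\varphi(x'-k)e^{x'}dx'\Big).
\]
This is \eqref{hat} with $\gamma^0=0$. The It\^o--Ventzel formula for $\hat U(t,z/S_t)$ then gives \eqref{HJB} and the stated volatility.

Let $d\xi=-\lambda\cdot(dW+(\eta-\kappa)dt)$ with $g(0,\xi_0)=G_0$. By It\^o's formula, $G^*_t=S_tg(t,\xi_t)>0$ is the cushion of the feedback strategy. By \eqref{HJB}, the preference process has zero drift along $G^*$, and nonpositive drift along any admissible $G$ until $G$ hits $0$. From that time on, $Y^0G+\int Y^0c\,ds$ is a local martingale that stays above its starting value, so $G$ and $c$ vanish. Fatou's lemma concludes.
\end{proof}

\section{Pension policies under a binding guarantee}\label{S3}

\subsection{Main results}

Let $\bar a=\|\bar\lambda\|^2$. We say that the scheme is \emph{foreseeable} on $[t_0,\tau_0[$, for the benchmark $\kappa$, if there is an $\cF_{t_0}\otimes\mathcal B(\R_+)$-measurable function $\Phi$ such that a.s.
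\begin{equation}\label{F}
\Big(\frac{\Pm_t}{\bar a_tS_t},\ \int_{t_0}^t(\mu^q_s+r_s+\kappa_s\cdot\bar\lambda_s)ds\Big)=\Phi\Big(\int_{t_0}^t\bar a_sds\Big),\qquad t_0\le t<\tau_0.
\end{equation}
When $\kappa=0$ and $r,\bar a$ are deterministic, this says that $\Pm$ and $\int\mu^q$ follow paths known at time $t_0$.

\begin{Theorem}\label{ThF}
Let $U$ be a regular solution with linear volatility on $[0,\tau[$.

{\rm(i)} Almost surely, at every $t<\tau$ with $\lambda_t\ne0$ we have $\delta_t=\sigma^q_t+\kappa_t$, and hence $\lambda_t=\bar\lambda_t$.

{\rm(ii)} Under Assumption \ref{M}, for every $t_0\ge0$ the scheme is foreseeable on $[t_0,\tau_0[$, where $\tau_0=\tau\wedge\inf\{t\ge t_0:\lambda_t=0\}$.
\end{Theorem}

So the volatility is no longer a free input. Moreover, a planner who departs from the benchmark must return to it, or abandon her criterion, no later than the first surprise. With longevity risk she cannot depart from it at all.

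\begin{Theorem}\label{ThC}
{\rm(i)} Under Assumptions \ref{M} and \ref{L}, every regular solution with linear volatility has $\lambda\equiv0$. Its portfolio is $\pi^*_t(z)=\kappa_tz$ and, with $\nu=\delta^\perp$,
\begin{equation}\label{P}
U_z^{-1}(t,yY^\nu_t)=S_t\Big((u')^{-1}(y)-\int_0^t\frac{c_s(yY^\nu_s)}{S_s}ds\Big),\qquad y>0,\ t<\tau.
\end{equation}

{\rm(ii)} Conversely, and without these two assumptions, let $\kappa\in\cR$ and $\nu\in\cR^\perp$ be adapted and continuous, and let $u'(z)=Z^u_0z^{-\theta}$ with $Z^u_0>0$. Then \eqref{P} and $U(t,0)=0$ define a locally consistent solution, with $\delta=\kappa-\eta+\nu$, up to
\[
\tau^*=\inf\Big\{t:\ C_\varphi\int_0^t\frac{\Pm_s}{S_s}\Big(\frac{q_s}{Z_0^uY^\nu_s}\Big)^{1/\theta}ds\ge1\Big\}.
\]
\end{Theorem}

\begin{Corollary}
Let Assumptions \ref{M} and \ref{L} hold. A regular solution with volatility $\gamma=\delta U$, $\delta$ continuous, never invests the cushion in risky assets. If $\eta_0\ne0$, there is no regular solution with $\gamma\equiv0$, whatever $u$ and $\tau>0$.
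\end{Corollary}

Indeed $\kappa=0$ in both cases, and $\lambda=\eta$ in the second. The last theorem shows that the conclusion of Theorem \ref{ThF} cannot be strengthened, and that its hypothesis cannot be relaxed to a weak inequality.

\begin{Theorem}\label{ThS}
{\rm(i)} Suppose that the scheme is foreseeable on $[0,\tau[$ for an adapted continuous $\kappa\in\cR$, and let $0<T<\operatorname{ess\,sup}\int_0^\tau\bar a_sds$. Then there is a locally consistent solution with $\lambda=\bar\lambda$, up to $\tau\wedge\inf\{t:\int_0^t\bar a_sds\ge T\}$.

{\rm(ii)} Let $n=2$, $\cR=\R\times\{0\}$, $r=0$ and $\eta=(1,0)$. For every $v$ as in Assumption \ref{A} there are data $(\Pm,q)$, with $\sigma^q=0$, such that:
\begin{itemize}
\item \eqref{mod} holds at every $t\ne1$, and its two sides are equal at $t=1$;
\item there is a locally consistent solution on $[0,2[$ with $\delta=\kappa=0$, so that $\lambda=\eta\ne0$;
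\item the scheme is not foreseeable on $[0,2[$ for $\kappa=0$.
\end{itemize}
\end{Theorem}

\subsection{Proof of Theorem \ref{ThF}}

The proof rests on a deterministic statement. Write $\cL=\partial_s+\frac12\partial_{xx}$. A \emph{scenario} on $[0,T]$ is a triple $(k,B,g)$, where $k$ and $B\ge0$ are continuous, $g\in C^{1,2}([0,T]\times\R)$, $|g|\le Ce^{C|x|}$ and
\begin{equation}\label{scen}
\cL g+B(s)\,\varphi(x-k(s))=0.
\end{equation}

\begin{Proposition}\label{Key}
Let $(k_i,B_i,g_i)$, $i=1,2$, be scenarios on $[0,T]$ with $g_1(0,\cdot)=g_2(0,\cdot)$.

{\rm(i)} If $k_1(s_0)=k_2(s_0)$ for some $s_0>0$, then on $[0,s_0]$ we have $g_1=g_2$, $B_1=B_2$, and $k_1=k_2$ wherever $B_1>0$.

{\rm(ii)} Suppose that $k_1(0)=k_2(0)$, that $B_1,B_2>0$, and that for every $s<T$ and $i=1,2$,
\begin{equation}\label{lil}
\limsup_{h\downarrow0}\frac{|k_i(s+h)-k_i(s)|}{\sqrt{2h\log\log(1/h)}}<1.
\end{equation}
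Then the two scenarios coincide.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{ThF}]
Fix $t_0$. On the event $\{t_0<\tau,\ \lambda_{t_0}\ne0\}$, let $Q$ be the regular conditional law given $\cF_{t_0}$. On $[t_0,\tau_0[$, use the clock $s=A_t-A_{t_0}$ and put $B=b/a>0$. By Lemma \ref{Lin}, $Q$-almost every path gives a scenario on each compact subinterval of its time range. All these scenarios have the same $k(0)$ and $g(0,\cdot)$.

(i) The process $k$ has the continuous volatility $\Sigma=\sigma^q+\kappa-\delta$, and its drift is $\mu^q$ plus a continuous process. By Fubini's theorem, there is a countable dense set of times $t_0$ at which $\int_0^\cdot\mu^q_sds$ is a.s.\ differentiable. For such a $t_0$, the law under $Q$ of
\[
h^{-1/2}\big(k(h)-k(0),\ k(2h)-k(0)\big)
\]
converges as $h\to0$ to that of $\|\Sigma_{t_0}\|a_{t_0}^{-1/2}(\tilde W_1,\tilde W_2)$. Suppose that $\Sigma_{t_0}\ne0$. For small $h$ there are then two scenarios with
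\[
k_1(h)>k(0)>k_2(h),\qquad k_1(2h)<k(0)<k_2(2h).
\]
They differ at $h$ and meet in $]h,2h[$, which contradicts Proposition \ref{Key}(i). So $\Sigma_{t_0}=0$. By continuity, $\Sigma$ vanishes wherever $\lambda\ne0$.

(ii) Now let $t_0$ be arbitrary. By (i), on $[t_0,\tau_0[$ we have $a=\bar a$ and
\begin{equation}\label{dk}
dk_t=(\mu^q_t+r_t+\kappa_t\cdot\bar\lambda_t-\bar a_t/2)\,dt.
\end{equation}
Hence \eqref{mod} gives \eqref{lil} in the clock $s$. By Proposition \ref{Key}(ii), any two of our scenarios agree on their common range. Therefore $(B(s),\,k(s)-k(0)+s/2)$ equals its $Q$-expectation given that the range contains $s$. This conditional expectation is the required $\Phi(s)$.
\end{proof}

For Proposition \ref{Key} we use two published results.

\medskip\noindent\textbf{Backward uniqueness} \cite{ESS}. If $f$ is $C^{1,2}$ on $[0,T]\times[0,\infty[$, $\cL f=0$, $f(0,\cdot)=0$ and $|f|\le Ce^{Cx^2}$, then $f\equiv0$. No boundary condition is needed at $x=0$.

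\medskip\noindent\textbf{Convexity of eigenvalues} \cite[Section 6]{BL}. For a convex potential $\mathcal V$, the first Dirichlet eigenvalue of $-d^2/dy^2+\mathcal V$ on an interval is a convex function of the endpoints.

\begin{Lemma}\label{Eig}
Let $f_1,f_2$ be nonzero Lipschitz functions supported in $[-\ell,\ell]$, with $f_1f_2=0$. Put $\mathcal Q(f)=\int f'^2e^{-y^2/2}dy\big/\int f^2e^{-y^2/2}dy$. Then
\[
\mathcal Q(f_1)+\mathcal Q(f_2)\ge2\big(1+e^{-\ell^2/2}\big).
\]
\end{Lemma}

\begin{proof}
Let $e(y_0)$ be the infimum of $\mathcal Q$ over $H^1_0(]y_0,\ell[)$. It is the first Dirichlet eigenvalue for $\mathcal V=y^2/4-1/2$, so it is convex in $y_0$. Each set $\{f_i\ne0\}$ has a component on which the quotient of $f_i$ is at most $\mathcal Q(f_i)$. These two intervals are separated by a point $y_0$. By symmetry and convexity,
\[
\mathcal Q(f_1)+\mathcal Q(f_2)\ge e(y_0)+e(-y_0)\ge2e(0).
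\]
For $f=y\psi$ with $\psi\in C_c^\infty(]0,\ell[)$, integration by parts gives
\[
D:=\int(f'^2-f^2)e^{-y^2/2}dy=\int y^2\psi'^2e^{-y^2/2}dy.
\]
The Cauchy--Schwarz inequality on $[y,\ell]$ yields $\psi(y)^2\le De^{\ell^2/2}/y$. Thus $\int f^2e^{-y^2/2}dy\le De^{\ell^2/2}$, that is, $e(0)\ge1+e^{-\ell^2/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Key}]
Convolutions are in $x$, and $\Delta_y$ is the Dirac mass at $y$. Put $d=g_1-g_2$ and $\mathfrak s=B_1\Delta_{k_1}-B_2\Delta_{k_2}$, so that $\cL d=-\varphi*\mathfrak s$. Choose $L$ larger than $|k_1|$ and $|k_2|$ on $[0,T]$.

\emph{Step 1: reduction to point sources.} Since $\varphi=0$ on $\R_+$, backward uniqueness gives $d=0$ for $x\ge L$. As a distribution, $\varphi''=\varphi_0\Delta_0+\psi$, where $\varphi_0=-v'(1)/v''(1)>0$ and $\psi$ is a function supported in $\R_-$. Measures on $\R_-$ with the norm $\int e^{\omega x}|\cdot|(dx)$ form a Banach algebra under convolution, and $\psi$ has norm less than $\varphi_0$ for large $\omega$. So $\varphi''$ has an inverse $\Gamma$ in this algebra.

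Set $w=\Gamma*d_{xx}$. All supports are bounded on the right, so convolution is associative and commutes with derivatives. The function $w$ is continuous, vanishes for $s=0$ and for $x\ge L$, and satisfies
\begin{equation}\label{w}
d=\varphi*w,\qquad\cL w=-\mathfrak s\quad\text{in distributions}.
\end{equation}
For $\zeta\in C_c^\infty(]-1,1[)$, the function $w*\zeta=\Gamma*(d*\zeta'')$ is $C^{1,2}$, and it is $O(e^{-\omega x})$ if $\omega$ is large enough. It vanishes at $s=0$ and solves the homogeneous equation for $x\le-L-1$. By backward uniqueness it vanishes there. Hence $w=0$ for $|x|\ge L+1$.

\emph{Step 2: confinement, and proof of} (i). Away from the two graphs, $w$ solves $\cL w=0$, so for $0<s<T$ it is smooth, and analytic in $x$. By Step 1 and continuity, $w(s,x)=0$ unless $x$ lies strictly between $k_1(s)$ and $k_2(s)$.

If $k_1(s_0)=k_2(s_0)$, then $w$ vanishes on the whole boundary of the bounded open region between the graphs over $]0,s_0[$. By the maximum principle, $w=0$ for $s\le s_0$. By \eqref{w}, $d$ and $\mathfrak s$ vanish there, which proves (i).

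\emph{Step 3: a lower bound.} For (ii), let $s_0$ be the last time at which $k_1=k_2$. By (i) it suffices to exclude $s_0<T$. Translate so that $s_0=0$ and $k_i(0)=0$. There are $\alpha\in\,]0,1[$, $b_0>0$ and a small $s_1>0$ such that, on $]0,s_1]$,
\[
k_1\ne k_2,\qquad B_i\ge b_0,\qquad|k_i(s)|\le\ell(s)\sqrt s,\qquad\text{where }\ell(s)=\alpha\sqrt{2\log\log(1/s)}.
\]
The functions $w^\pm_\eps=(\pm w-\eps)^+$ are supported away from the graphs. They are convex functions of a smooth solution, so $\cL w^\pm_\eps\ge0$. Letting $\eps\to0$, we see that $\cL w^+$ and $\cL w^-$ are nonnegative measures. Their difference is $B_2\Delta_{k_2}-B_1\Delta_{k_1}$, whose two terms are mutually singular. Minimality of the Jordan decomposition gives $\cL w^+\ge B_2\Delta_{k_2}$ and $\cL w^-\ge B_1\Delta_{k_1}$. Integrating, we get $\int w^\pm(s,x)dx\ge b_0s$.

Let $\h_s$ be the centred Gaussian density of variance $s$, and $E^\pm(s)=\int(w^\pm)^2\h_s\,dx$. By the Cauchy--Schwarz inequality on $|x|\le\ell\sqrt s$,
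\[
(b_0s)^2\le E^\pm(s)\cdot2\sqrt{2\pi}\,s\,\ell e^{\ell^2/2}.
\]
Since $e^{\ell^2/2}=(\log(1/s))^{\alpha^2}$, it follows that
\begin{equation}\label{low}
E^+(s)E^-(s)\ge C^{-1}s^2(\log(1/s))^{-2}.
\end{equation}

\emph{Step 4: an upper bound.} Define $E^\pm_\eps$ in the same way from $w^\pm_\eps$. As $\partial_s\h_s=\frac12\partial_{xx}\h_s$, integration by parts gives $(E^\pm_\eps)'=\int(\partial_xw^\pm_\eps)^2\h_s\,dx$. Lemma \ref{Eig}, in the variable $y=x/\sqrt s$, yields
\[
(E^+_\eps E^-_\eps)'\ge\frac2s\Big(1+(\log(1/s))^{-\alpha^2}\Big)E^+_\eps E^-_\eps,
\]
the inequality being trivial when a factor vanishes. Integrate from $s$ to $s_1$ and let $\eps\to0$:
\[
E^+(s)E^-(s)\le Cs^2\exp\big(-2(\log(1/s))^{1-\alpha^2}\big).
\]
Because $\alpha<1$, this contradicts \eqref{low} as $s\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{ThC}}

(i) Suppose that $\lambda$ does not vanish identically. Then there are rationals $t_0<t_1$ such that $E=\{\tau_0>t_1\}$ has positive probability. Call a random variable \emph{known} if it agrees a.s.\ on $E$ with an $\cF_{t_0}\vee\mathcal G$-measurable one. Measurable functions of known variables are known, and so are their limits in probability.

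By \eqref{F}, $\log S_t-\log N^r_t$ is known for $t\in[t_0,t_1]$. As $N^r$ has finite variation, the covariation of this process with $W^i$ over $[t_0,t]$ is $\int_{t_0}^t\kappa^i_sds$. For $i\le m$ it is a limit of known sums, and $\kappa^i=0$ for $i>m$. So $\kappa$ is known on $[t_0,t_1]$. By Riemann sums $S$ is known, and therefore so is the continuous path of $N^r$. Its conditional law then has an atom with positive probability, contrary to Assumption \ref{L}.

Thus $\lambda\equiv0$. Then $A\equiv0$, $\delta=\kappa-\eta+\nu$ and $Y=M/S=Y^\nu$. Integrating \eqref{lin} gives
\begin{equation}\label{g0}
g(t,x)=(u')^{-1}(e^x)-\int_0^tb_s\,\varphi(x-k_s)ds,
\end{equation}
which is \eqref{P}.

(ii) Define $g$ by \eqref{g0}. The volatility $\Sigma=\sigma^q+\eta-\nu$ of $k$ never vanishes, since $\Sigma^\cR=\bar\lambda$. Hence the drift of $k$ charges no level set, and $k$ has a jointly continuous local time $L^x_t$ \cite[Theorem VI.1.7]{RY}. The field
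\[
D(t,x)=\int_0^tb_s\|\Sigma_s\|^{-2}dL^x_s
\]
is jointly continuous, because the integrand is continuous, and it has compact support in $x$. By the occupation formula, $g(t,\cdot)=g(0,\cdot)-\varphi*D(t,\cdot)$. Since $\varphi''$ is a measure, $g$ is $C^{1,2}$. Both $e^{x/\theta}g$ and $-\theta e^{x/\theta}g_x$ lie between
\[
(Z_0^u)^{1/\theta}-C_\varphi\int_0^tb_se^{k_s/\theta}ds\qquad\text{and}\qquad(Z_0^u)^{1/\theta}.
\]
So Lemma \ref{Lin}(ii) applies on $[0,\tau^*[$.\qed

\subsection{Proof of Theorem \ref{ThS}}

(i) Let $k$ and $B>0$ be deterministic and continuous on a compact interval ending at $T$, and let $f\ge0$ be continuous with compact support. Put
\begin{equation}\label{Psi}
\Psi(s,\cdot)=\h_{T-s}*f+\int_s^TB(s')\,\h_{s'-s}(\cdot-k(s'))\,ds',\qquad\mathsf g=e^{-x/\theta-s/(2\theta^2)}+\varphi*\Psi.
\end{equation}
The function $\Psi\ge0$ is continuous, has Gaussian tails uniformly in $s$, and satisfies $\cL\Psi=-B\Delta_k$. Therefore $\mathsf g$ is $C^{1,2}$, solves \eqref{scen}, and has the bounds required in Lemma \ref{Lin}(ii).

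Now take $\delta=\sigma^q+\kappa$. By \eqref{F} and \eqref{dk}, $k_t$ and $b_t/a_t$ are deterministic functions of $A_t$. These functions are continuous on $[0,T]$, as one sees on any path with $A_\tau>T$. Apply Lemma \ref{Lin}(ii) to $g(t,x)=\mathsf g(A_t,x)$, with $f=0$.

\medskip
(ii) \emph{Step 1: a critical curve.} Let $\mathfrak m$ be the probability on $[e^e,\infty[$ with tail $\mathfrak m(]\xi,\infty[)=1/\log\log\xi$. For $s>0$ put
\[
R(s,x)=\int\frac{\sinh\xi x}{\xi x}\,e^{-\xi^2s/2}\,\mathfrak m(d\xi).
\]
This function decreases in $s$. In $x\ge0$ it increases strictly from a value below $1$ to $+\infty$. So $R(s,\chi(s))=1$ defines a smooth increasing function $\chi>0$. Let $B(s)=\frac12\chi(s)R_x(s,\chi(s))>0$ and $l_s=\log\log(1/s)$. We claim that
\begin{equation}\label{as}
\chi(s)\sim\sqrt{2s\,l_s}\quad\text{and}\quad B(s)\to1\qquad(s\to0).
\end{equation}

Substitute $y=\xi\sqrt s$ and $x=\ell\sqrt s$, with $1\le\ell\le2\sqrt{l_s}$. The measure $\mathfrak m$ becomes $\eps_s(y)dy/y$, where $\eps_s(y)=1/(\log\xi\,(\log\log\xi)^2)$ decreases in $y$. Write $\eps_s=\eps_s(1)=e^{-(1+o(1))l_s}$.

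For $y\le1$, the integrand of $R$ differs from $1$ by at most $e^\ell y^2$. Splitting at $y=s^{1/4}$ shows that $\int_{y\le1}y^2d\mathfrak m=O(\eps_s)$. Also $e^\ell\eps_s=o(1/l_s)$ and $\mathfrak m(y>1)\sim1/l_s$. Hence, uniformly in $\ell$,
\[
R=1-\frac{1+o(1)}{l_s}+I_s(\ell),\qquad I_s(\ell)=\int_1^\infty\frac{\sinh\ell y}{\ell y}e^{-y^2/2}\eps_s(y)\frac{dy}y.
\]
Restricting to $[\ell,\ell+1]$ for the lower bound, we have
\begin{equation}\label{I}
C^{-1}\ell^{-3}\eps_se^{\ell^2/2}\le I_s(\ell)\le C\eps_se^{\ell^2/2}.
\end{equation}
At $\ell=\alpha\sqrt{2l_s}$ and for small $s$, it follows that $R<1$ if $\alpha<1$, and $R>1$ if $1<\alpha<\sqrt2$. So $\ell=\chi(s)/\sqrt s$ satisfies $\ell^2\sim2l_s$ and $I_s(\ell)\sim1/l_s$. At this $\ell$,
\[
2B(s)=\int\Big(\cosh\ell y-\frac{\sinh\ell y}{\ell y}\Big)e^{-y^2/2}d\mathfrak m.
\]
The range $y\le1$ contributes $O(e^\ell\eps_s)=o(1)$. The range $y>1$, $|y-\ell|>\sqrt\ell$ contributes at most $C\eps_se^{\ell^2/2-\ell/2}$ to this integral and to $I_s(\ell)$, which is $o(I_s(\ell))$ by \eqref{I}. On the remaining range, the ratio of the two integrands is $\ell y\coth\ell y-1\sim\ell^2$. Thus $2B(s)=(1+o(1))\ell^2I_s(\ell)+o(1)\to2$, and \eqref{as} is proved.

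\emph{Step 2: two futures with one past.} Set $\chi=0$ and $B=1$ for $s\le0$. By \eqref{as} both functions are continuous. Let $w=x(1-R)$ on $\{|x|<\chi(s)\}$ and $w=0$ elsewhere. Then $w$ is continuous, since $|w|\le\chi$. Between the curves $\cL w=0$, and the inner slope of $w$ at $x=\pm\chi$ is $-2B$. Therefore
\[
\cL w=B(\Delta_\chi-\Delta_{-\chi}).
\]
Define $\Psi_\pm$ and $\mathsf g_\pm$ on $[-1,1]$ by \eqref{Psi}, with $k=\pm\chi$ and $f=w^\mp(1,\cdot)$. Duhamel's formula gives $\Psi_+-\Psi_-=-w$. So $\mathsf g_+=\mathsf g_-$ for $s\le0$.

Let $\varsigma$ be the sign of $W^2_1$, and take
\[
\Pm_t=B(t-1),\qquad q_t=\exp\big(t/2+\varsigma\chi(t-1)\big),\qquad\delta=\kappa=0.
\]
The function $\chi$ is monotone, continuous, and smooth away from $0$, so it is absolutely continuous. Thus Assumption \ref{A} holds, with $\Lambda=q\Pm/v'(1)$ and $\|\bar\lambda\|=1$. The left side of \eqref{mod} is $0$ for $t\ne1$, and it is $1$ for $t=1$ by \eqref{as}.

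Here $a=1$, $b=\Pm$ and $k_t=\varsigma\chi(t-1)$. The field $g(t,x)=\mathsf g_\varsigma(t-1,x)$ is adapted, because it does not depend on $\varsigma$ for $t\le1$. Lemma \ref{Lin}(ii) provides the solution on $[0,2[$. Finally, $\int_0^t\mu^q_sds=t/2+\varsigma\chi(t-1)$ is not deterministic for $t>1$, so \eqref{F} fails with $t_0=0$.\qed

\section{Application to CRRA pensioners}\label{S4}

\subsection{Optimal policy}

As in \cite[Section 4.1]{HKM}, let $N^r_t$ pensioners of total weight $\omega^r_t$ each receive $p_t=\rho_tp^{min}_t$. Give them the utility
\[
Z_t\frac{(p-\underline\rho\,p^{min}_t)^{1-\theta}}{1-\theta}.
\]
The case solved in \cite{HKM} is $\underline\rho=1$. We take a constant $\underline\rho<1$, and $\underline\rho=0$ is the ordinary power utility. Then
\[
\varphi(x)=(1-\underline\rho)(e^{-x/\theta}-1)^+,\qquad C_\varphi=1-\underline\rho,\qquad q_t=\frac{Z_t\omega^r_t}{N^r_t}\big((1-\underline\rho)p^{min}_t\big)^{-\theta}.
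\]
So Assumption \ref{A}(ii) holds, and we assume (i) and (iii). Put $\Theta_t=\big(Z_t\omega^r_t/(Z^u_0N^r_tY^\nu_t)\big)^{1/\theta}$.

\begin{Proposition}
For the criterion of Theorem \ref{ThC}(ii), the lifetime is $\tau^*=\inf\{t:\int_0^tN^r_s\Theta_s/S_s\,ds\ge1\}$. On $[0,\tau^*[$ the optimal policy and cushion are
\[
\pi^*_t=\kappa_tG^*_t,\qquad p^*_t=p^{min}_t\vee\big(\underline\rho\,p^{min}_t+G_0\Theta_t\big),\qquad G^*_t=S_t\Big(G_0-\int_0^t\frac{N^r_s(p^*_s-p^{min}_s)}{S_s}ds\Big).
\]
\end{Proposition}

\begin{proof}
Since $\lambda=0$, the process $\xi$ in the proof of Lemma \ref{Lin} is constant. Hence $U_z(t,G^*_t)=Z^u_0G_0^{-\theta}Y^\nu_t$. Substitute this in \eqref{c} and \eqref{P}, and substitute $q$ and $C_\varphi$ in the definition of $\tau^*$.
\end{proof}

The guarantee binds exactly when $G_0\Theta_t\le(1-\underline\rho)p^{min}_t$, and $\tau^*$ does not depend on $\underline\rho$. Let $\delta^u$ be the volatility of the time factor $Z^u$ of \cite{HKM}, assumed continuous, and choose $\kappa=(\eta+(\delta^u)^\cR)/\theta$ and $\nu=(\delta^u)^\perp$. Then $1/(Y^\nu S^\theta)$ is the process $\xi$ of \cite[Proposition 4.4]{HKM}. So $\tau^*$ is their lifetime $\tau^Z$, and $\kappa$ is their investment proportion.

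\subsection{Comparison with a guarantee that never binds}

For $\underline\rho=1$, the source in \eqref{lin} is replaced by $f_te^{-x/\theta}$, with $f>0$ adapted and continuous. For any demography, any $(\delta,\kappa)$ and any $\theta'\in\,]0,1[$, the equation is then solved by
\[
g(t,x)=e^{-x/\theta-A_t/(2\theta^2)}\Big(1-\int_0^tf_se^{A_s/(2\theta^2)}ds\Big)+e^{-x/\theta'-A_t/(2\theta'^2)}.
\]
The proof of Lemma \ref{Lin}(ii) applies as long as the bracket is positive. If $\theta'\ne\theta$ and $\lambda\ne0$, the portfolio \eqref{pi} is not proportional to the cushion. Under Assumptions \ref{M} and \ref{L}, Theorem \ref{ThC} shows that this freedom is lost for every $\underline\rho<1$, however close to $1$.

\paragraph{Conclusion} Among regular criteria with linear volatility, and under the stated assumptions, a binding guarantee together with longevity risk leaves only the proportional criteria \eqref{P}. The policy of \cite{HKM} therefore extends to binding guarantees, while the free choice of volatility and the time-monotone criteria do not. We have not classified criteria with nonlinear volatility. Our results show that a planner needs such a criterion if her investment proportion is to depend on the size of the cushion.

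\end{document}
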